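# CONVEXITY OF THE CONIC EXTENDED IMAGE IS $\forall\exists\mathbb R$-COMPLETE FOR THREE POLYNOMIAL CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flores-Bazán, Mastroeni and Vera showed that, at a properly or weakly efficient point of a bicriteria problem, a saddle point exists exactly when the closed cone generated by the extended image is convex. They also described this convexity through level sets. We determine the complexity of both sides of their equivalence for polynomial criteria, a semialgebraic feasible set and the Pareto order. The saddle point condition is $\forall\mathbb R$-complete for every number $m\ge2$ of criteria. The convexity condition is $\forall\exists\mathbb R$-complete for every fixed $m\ge3$. This holds already for three quartic polynomials on $\mathbb R^n$, or three concave quadratic functions on a compact convex set, at a point known to minimize their sum. Hence, unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, no Boolean combination of solvability tests, constructed in polynomial time, decides this convexity for three criteria. We also prove $\forall\exists\mathbb R$-completeness for recognizing convexlike bicriteria problems, and for convexity of the joint range of two quartics.

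**Key words.** Nonconvex vector optimization, saddle point, hidden convexity, convexlike function, theory of the reals.

**Mathematics subject classification 2020.** Primary: 90C29; Secondary: 90C26, 90C60, 68Q17, 14P10.

**1. Introduction.** Let $C\subseteq\mathbb R^n$, $f:\mathbb R^n\to\mathbb R^m$ and $\bar x\in C$. We consider the minimization of $f$ on $C$ with respect to $\mathbb R^m_+$, together with its extended image
$$\mathcal E:=f(C)-f(\bar x)+\mathbb R^m_+ .$$
The point $\bar x$ is weakly efficient if $\mathcal E\cap(-\operatorname{int}\mathbb R^m_+)=\emptyset$. It is properly efficient [3] if $\overline{\operatorname{cone}}\,\mathcal E\cap(-\mathbb R^m_+)=\{0\}$. Without explicit constraints, a saddle point of the Lagrangian is a linear scalarization. We compare the following assertions:

- $(S_w)$ $\bar x$ minimizes $\langle\theta,f(\cdot)\rangle$ on $C$ for some $\theta\in\mathbb R^m_+\setminus\{0\}$;
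- $(S_p)$ the same holds for some $\theta\in\operatorname{int}\mathbb R^m_+$;
- $(H_w)$ $\bar x$ is weakly efficient and $\overline{\operatorname{cone}}\,\mathcal E$ is convex;
- $(H_p)$ $\bar x$ is properly efficient and $\overline{\operatorname{cone}}\,\mathcal E$ is convex.

Separation gives $(H_w)\Rightarrow(S_w)$ and $(H_p)\Rightarrow(S_p)$. Flores-Bazán, Mastroeni and Vera [11, Theorems 5.8 and 5.9] proved that, for arbitrary $C$ and $f$,
$$m=2\quad\Longrightarrow\quad (S_w)\Leftrightarrow(H_w)\ \text{ and }\ (S_p)\Leftrightarrow(H_p).\tag{1.1}$$
In [11, Section 5.2] they expressed this hidden convexity through level sets of the two criteria. For more criteria, or with explicit constraints, convexity of the cone is an assumption of their multiplier rules [11, Section 4].

Equivalences like (1.1) are known to be two-dimensional [10]. One may still hope to characterize the convexity of the cone for three criteria by further saddle point conditions, or by a longer list of level set conditions. We prove a lower bound against all such characterizations.

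For polynomial $f$ and semialgebraic $C$, we show that $(S_w)$ and $(S_p)$ are complete for $\forall\mathbb R$, the class of the universal theory of the reals, for every $m\ge2$. By (1.1), so are $(H_w)$ and $(H_p)$ when $m=2$. For every fixed $m\ge3$, the latter two are complete for the next class, $\forall\exists\mathbb R$, even when $\bar x$ is known to minimize $f_1+\dots+f_m$. Thus three criteria are as hard as arbitrarily many. For convexity of $\mathcal E$ itself, the same happens with two criteria.

The closest lower bound known to us is the NP-hardness of recognizing quadratic maps with convex image, due to Ramana and Goldman [17], where the number of components is unbounded. Hardness results for convexity of functions appear in [1, 20]. Problems complete at the second level of the real hierarchy include surjectivity and the Hausdorff distance of semialgebraic sets [4, 14, 18]. They concern sets of growing ambient dimension, whereas our images lie in $\mathbb R^2$ or $\mathbb R^3$. The main step, which is new as far as we know, replaces a whole block of universally quantified real variables by one variable, namely a critical value of a perturbed max-min problem. It yields a real counterpart of the theorem of Stockmeyer and Meyer on equivalence of integer expressions [19].

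Section 2 collects the tools and two normal forms. Section 3 treats saddle points and upper bounds. Section 4 contains the reduction to one variable and the main results. Section 5 applies them to level set criteria and to constrained problems.

**2. Preliminary results.** We write $\operatorname{cone}A=\bigcup_{t\ge0}tA$, $\operatorname{cone}_+A=\bigcup_{t>0}tA$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise.

An *instance* $(C,f,\bar x)$ consists of a quantifier-free formula describing $C$, a polynomial map $f$ and a rational point $\bar x\in C$. Polynomials are sums of monomials, with rational coefficients in binary and exponents in unary. After subtracting a constant we assume $f(\bar x)=0$.

As in [11, Section 4], $f$ is called

- *convexlike* if $f(C)+\mathbb R^m_+$ is convex;
- *preconvexlike* if $\operatorname{cone}_+f(C)+\mathbb R^m_+$ is convex;
- *generalized subconvexlike* if $\operatorname{cone}f(C)+\operatorname{int}\mathbb R^m_+$ is convex.

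Since $0\in f(C)$, these sets are $\mathcal E$, $\operatorname{cone}_+\mathcal E$ and $\operatorname{cone}_+\mathcal E+\operatorname{int}\mathbb R^m_+$. Therefore
$$\text{convexlike}\Rightarrow\text{preconvexlike}\Rightarrow\text{generalized subconvexlike}\Rightarrow\overline{\operatorname{cone}}\,\mathcal E\text{ convex}.\tag{2.1}$$

The classes $\exists\mathbb R$, $\forall\mathbb R$, $\forall\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce to the truth of sentences over the ordered field $\mathbb R$ with the indicated blocks of quantifiers. All reductions are polynomial-time many-one reductions. The class $\forall\exists\mathbb R$ contains $\exists\mathbb R$, $\forall\mathbb R$ and the level $\Pi_2^p$ of the polynomial hierarchy. We use the following complete problems; (b) is due to Schaefer and Štefankovič.

THEOREM 2.1 ([18]). *For integer polynomials $p$ of degree at most a suitable absolute constant:*

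(a) *deciding whether $p$ has a zero in $[0,1]^n$ is $\exists\mathbb R$-complete;*

(b) *deciding sentences of the following form is $\forall\exists\mathbb R$-complete:*
$$\Phi:\qquad\forall x\in[0,1]^n\ \ \exists y\in[0,1]^n:\quad p(x,y)=0.\tag{2.2}$$

Set $\varepsilon_j:=2^{-2^j}$. These numbers are determined by the equations
$$\varepsilon_0=1/2,\qquad\varepsilon_{j+1}=\varepsilon_j^2.\tag{2.3}$$
Their use as infinitesimals and as generic coordinates is standard; see [15, 4, 18]. We need it in the following form.

LEMMA 2.2. *There is a positive integer $a$ with the following property. Let $\Omega\subseteq\mathbb R^n$ be defined by a prenex formula of length $L$ with at most two blocks of quantifiers, and let $\kappa>L^a$ be an integer.*

(a) *If $n=1$, then $]0,\varepsilon_\kappa]$ is contained in $\Omega$ or disjoint from $\Omega$.*

(b) *If $\operatorname{int}\Omega=\emptyset$, then $(\varepsilon_\kappa,\varepsilon_{2\kappa},\dots,\varepsilon_{n\kappa})\notin\Omega$.*

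*Proof.* By quantifier elimination [2, Theorem 14.16], for a suitable absolute $a$ and $D=2^{L^a}$, the set $\Omega$ has a quantifier-free description by nonzero integer polynomials of degree at most $D$, with coefficients of modulus at most $2^D$.

In such a polynomial, replace the $i$-th variable by $\tau^{2^{(i-1)\kappa}}$. Since $2^\kappa\ge D+2$, distinct monomials become distinct powers of $\tau$. By Cauchy's bound, the resulting polynomial has no root in $]0,(1+2^D)^{-1}[$, an interval containing $]0,\varepsilon_\kappa]$. For $n=1$ this proves (a). In general, taking $\tau=\varepsilon_\kappa$ shows that none of the polynomials vanishes at the point in (b). Membership in $\Omega$ is then constant near that point, which proves (b). $\square$

We call such a $\kappa$ *admissible* for the formula. Below, $\kappa$ is always chosen polynomially bounded in the input length.

The next lemma allows us to work on a cube with polynomials of any fixed degree. The second half of its proof borrows the idea of exact augmented Lagrangians [7].

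LEMMA 2.3. *Fix $d$. From an instance $([0,1]^n,f,0)$ with $\deg f\le d$ one can compute, in polynomial time, an instance $(C',f',\bar x')$ with the same extended image $\mathcal E$, of either of the following types:*

(I) *$C'=\mathbb R^{n'}$ and $\deg f'\le4$;*

(II) *$C'$ is compact and described by linear and convex quadratic inequalities, and the components of $f'$ are concave quadratic functions.*

*Proof.* Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients of a polynomial map. For a vector $u$ and a word $I=(i_1,\dots,i_k)$ of indices, put $u_I=u_{i_1}\cdots u_{i_k}$. Let $I_{\le j}$ be the word formed by the first $j$ letters, and $I_{>j}$ the remaining word. Given a constant $D$, introduce a variable $w_I$ for every word of length $1\le k\le D$. Set $u_\emptyset=w_\emptyset=1$ and
$$r_I:=w_{I_{\le k-1}}u_{i_k}-w_I .$$
There are polynomially many words. Telescoping gives
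$$u_I=w_I+\sum_{j=1}^k r_{I_{\le j}}\,u_{I_{>j}}.\tag{2.4}$$

*Type* (II). Take $D=d$ and $u\in\mathbb R^n$. Abbreviate $\xi_I=w_{I_{\le k-1}}$ and $\eta_I=u_{i_k}$. With new variables $s_I,s_I'$, define $C'$ by $u_i,w_I\in[0,1]$ and
$$(\xi_I+\eta_I)^2\le s_I\le4,\qquad(\xi_I-\eta_I)^2\le s_I'\le4,\qquad4w_I=s_I-s_I'.$$
The concave quadratic function $\pi=\sum_I(s_I+s_I'-2\xi_I^2-2\eta_I^2)$ is the sum of the slacks in the quadratic inequalities. Each $4r_I$ is a difference of two slacks. Hence $|r_I|\le\pi$ on $C'$, and (2.4) gives $|u_I-w_I|\le d\pi$.

Replace each monomial $u_I$ of $f$ by $w_I$, and add $d\|f\|_1\pi\mathbf 1$. The resulting map satisfies $f'\ge f(u)$ on $C'$, with equality when $\pi=0$. Every $u\in[0,1]^n$ has a lift to $C'$ with $\pi=0$. We take for $\bar x'$ the lift of $0$.

*Type* (I). Take $u=(\xi,\eta)\in\mathbb R^{2n}$ and $D=4d$, and set
$$\rho_i=\xi_i^2+\eta_i^2-1,\qquad z_i=\xi_i^2(1-\rho_i),\qquad\psi(u)=f(z).$$
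With further variables $\tilde w_I$, put
$$\Pi=\sum_i\rho_i^2+\sum_Ir_I^2+\sum_I(w_I^2+\tilde w_I^2-1)^2,\qquad\ell_I=w_I+\sum_{j=1}^kr_{I_{\le j}}w_{I_{>j}}.$$
Let $\tilde\psi$ be obtained from $\psi$ by replacing each monomial $u_I$ by $\ell_I$, so that $\deg\tilde\psi\le3$. Define the quartic map
$$f'=\tilde\psi+M\Pi\mathbf 1,\qquad M=D^22^D\|\psi\|_1+3\|\tilde\psi\|_1.$$

Suppose first that $\Pi\le1$. Then $|u_i|\le2$ and $0\le z_i\le(1+\rho_i)(1-\rho_i)\le1$. By (2.4), $|u_J-w_J|\le D2^D\sqrt\Pi$ for all words $J$. A second use of (2.4) gives $|\ell_I-u_I|\le D^22^D\Pi$. Thus $f'\ge f(z)$ with $z\in[0,1]^n$.

Suppose next that $\Pi>1$. The square of each variable is at most $1+\sqrt\Pi\le2\sqrt\Pi$. Hence each monomial of degree at most three has modulus at most $3\Pi$, and $f'\ge0=f(0)$.

In both cases the value of $f'$ belongs to $\mathcal E$. Conversely, each $z\in[0,1]^n$ has a lift with $\Pi=0$, where $f'=f(z)$. For $z=0$ there is such a lift $\bar x'$ with coordinates in $\{0,1\}$. $\square$

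**3. The vector optimization problem and saddle points.** We begin with upper bounds, in which $m$ may be part of the input.

PROPOSITION 3.1.

(a) *Deciding $(S_w)$, $(S_p)$, weak efficiency or proper efficiency is in $\forall\mathbb R$.*

(b) *Deciding $(H_w)$, $(H_p)$, convexity of $f(C)$, or any property in (2.1) is in $\forall\exists\mathbb R$.*

*Proof.* (a) Let $\Theta_\tau=\{\theta\ge\tau\mathbf 1:\sum_i\theta_i=1\}$. For $0\le\tau\le1/m$ this is the convex hull of the points $\theta^i=\tau\mathbf 1+(1-m\tau)e_i$, where $e_i$ are the unit vectors. Consider the statement
$$\exists\theta\in\Theta_\tau\ \ \forall x\in C:\quad\langle\theta,f(x)\rangle\ge0.\tag{3.1}$$
Assertion $(S_w)$ is (3.1) with $\tau=0$. Assertion $(S_p)$ says that (3.1) holds for all small $\tau>0$. By Lemma 2.2(a), it is equivalent to (3.1) with $\tau=\varepsilon_\kappa$, where $\kappa$ is admissible and $\varepsilon_\kappa\le1/m$.

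By Helly's theorem, (3.1) holds if, and only if, any $m$ points of $C$ admit a common $\theta$. By the minimax theorem, this means that
$$\forall x^1,\dots,x^m\in C\ \ \forall\lambda\in\Theta_0:\quad\max_i\Big\langle\theta^i,\sum_j\lambda_jf(x^j)\Big\rangle\ge0.$$
Using (2.3) to specify $\tau$, we obtain a universal sentence of polynomial length.

Weak efficiency is universal by definition. Proper efficiency says that, for some $\tau>0$, one has $|v+\theta|^2\ge\tau$ for all $v\in\operatorname{cone}\mathcal E$ and $\theta\in\Theta_0$. Lemma 2.2(a) again allows us to fix $\tau$.

(b) Let $X$ be a set defined by an existential formula. Its convexity says that every convex combination of two points of $X$ equals a point of $X$. Convexity of $\overline X$ says that, for every such combination and every $\delta>0$, some point of $X$ lies within distance $\delta$. Both are $\forall\exists$ sentences. Together with (a), this proves (b). $\square$

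THEOREM 3.2. *For every fixed $m\ge2$, deciding $(S_w)$ and deciding $(S_p)$ are $\forall\mathbb R$-complete. For $m=2$, so are deciding $(H_w)$ and deciding $(H_p)$.*

*Proof.* Let $p$ be as in Theorem 2.1(a). By Lemma 2.2(a) we can choose $\kappa$ so that, if $p$ has no zero in the cube, then $p^2\ge\varepsilon_\kappa$ there. For $w=(w_0,\dots,w_\kappa)\in[0,1/4]^{\kappa+1}$, set
$$r_j=w_{j+1}-w_j^2,\qquad\Delta(w)=3\sum_{j<\kappa}r_j^2-w_\kappa^2 .$$
The choice $w_j=\varepsilon_{j+1}$ gives $\Delta<0$.

For arbitrary $w$, the numbers $d_j=\max\{w_j-\varepsilon_{j+1},0\}$ satisfy $d_0=0$ and $d_{j+1}\le|r_j|+d_j/2$. The Cauchy–Schwarz inequality yields $d_\kappa^2\le\frac43\sum_jr_j^2$. Since $w_\kappa^2\le2\varepsilon_{\kappa+1}^2+2d_\kappa^2$, we obtain $\Delta\ge-2\varepsilon_{\kappa+1}^2\ge-\varepsilon_\kappa$. Hence $R(x,w)=p(x)^2+\Delta(w)$ is nonnegative on its box if, and only if, $p$ has no zero in the cube.

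Add a variable $s\in[-1,1]$, and take $\bar x=0$ and $f=(-s,\ s+s^2R)$. If $R\ge0$, then $(S_p)$ holds with $\theta=(1,1)$. Conversely, if $(S_w)$ holds, differentiation at $s=0$ gives $\theta_1=\theta_2>0$, and so $R\ge0$.

For $m>2$, repeat the second criterion. Proposition 3.1 and (1.1) complete the proof. $\square$

**4. Lower bounds for the convexity of the extended image.** Throughout this section, $\Phi$ is a sentence of the form (2.2).

**4.1. Reduction to one variable.** Let $q$ be a positive rational multiple of $p^2$ with $q\le1/2$ on $[0,1]^{2n}$, and put
$$h(x)=\min_{y\in[0,1]^n}q(x,y).$$
Then $\Phi$ is true if, and only if, $h$ vanishes on $[0,1]^n$.

Given $c\in\mathbb R^n$, consider the following system in the unknowns $x,y^0,\dots,y^n\in[0,1]^n$ and $\lambda_0,\dots,\lambda_n,u\in[0,1]$:
$$\begin{aligned}
&q(x,y^k)=u,\qquad y^k_j(1-y^k_j)\,\partial_{y_j}q(x,y^k)=0&&\text{for all }j,k,\\
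&\sum_k\lambda_k=1,\qquad x_i(1-x_i)\Big(c_i+\sum_k\lambda_k\partial_{x_i}q(x,y^k)\Big)=0&&\text{for all }i.
\end{aligned}\tag{4.1}$$
The *value* of a solution is $v=u+\langle c,x\rangle$. Generic linear perturbations are a familiar device in Morse theory and semialgebraic optimization; see, e.g., [9]. Here they make the value determine $x$.

LEMMA 4.1.

(a) *Every maximizer $x$ of $h+\langle c,\cdot\rangle$ on $[0,1]^n$ extends to a solution of (4.1) with $u=h(x)$.*

(b) *For each $c$, the solutions of (4.1) have finitely many values.*

(c) *Let $\Omega_0$ be the set of $c$ for which two solutions have the same value but different $x$. Then $\operatorname{int}\Omega_0=\emptyset$.*

*Proof.* (a) Let $J=\{i:0<x_i<1\}$, and let $Y$ be the compact set of minimizers of $q(x,\cdot)$. Suppose that $0$ is not in the convex hull of the vectors $(c_i+\partial_{x_i}q(x,y))_{i\in J}$, $y\in Y$. Then some $d$ supported in $J$ satisfies
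$$\min_{y\in Y}\langle c+\nabla_xq(x,y),d\rangle>0.$$
By Danskin's theorem [5], this minimum is the directional derivative of $h+\langle c,\cdot\rangle$ at $x$ along the feasible direction $d$. This contradicts maximality.

Carathéodory's theorem now supplies $y^0,\dots,y^n\in Y$ and $\lambda$ satisfying the second line of (4.1). The first line holds because each $y^k$ is a minimizer on the cube.

(b) and (c). Let $c$ and a solution of (4.1) depend in a $C^1$ manner on a parameter in an open interval. At a parameter where an unknown equals $0$ or $1$, it has an extremum, so its derivative vanishes. Thus (4.1) implies
$$\dot y^k_j\,\partial_{y_j}q(x,y^k)=0,\qquad\dot x_i\Big(c_i+\sum_k\lambda_k\partial_{x_i}q(x,y^k)\Big)=0.$$
The first identity gives $\dot u=\langle\nabla_xq(x,y^k),\dot x\rangle$ for each $k$. Averaging with weights $\lambda_k$ and using the second identity, we get $\dot u=-\langle c,\dot x\rangle$. Therefore
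$$\dot v=\langle\dot c,x\rangle.\tag{4.2}$$

Recall that a semialgebraic family of nonempty sets has a semialgebraic selection, and that a semialgebraic map on an open set is $C^1$ on a dense open subset [8, Chapters 6 and 7].

If, for a fixed $c$, the semialgebraic set of values were infinite, it would contain an interval. On a subinterval we could select a solution as a $C^1$ function of its value. Then $\dot v=1$ and $\dot c=0$, contrary to (4.2). This proves (b).

If $\Omega_0$ had interior points, we could select, on a nonempty open set, two $C^1$ families of solutions with a common value $v(c)$ and with $x(c)\ne x'(c)$. But (4.2) gives $x(c)=\nabla v(c)=x'(c)$. This proves (c). $\square$

THEOREM 4.2. *From $\Phi$ one can compute, in polynomial time, polynomials $G_1(t,z)$ and $G_2(t,z)$ of absolutely bounded degree, with $0\le G_1\le G_2$ on $[0,1]\times[0,1]^N$, such that the continuous functions*
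$$\gamma_i(t)=\min_{z\in[0,1]^N}G_i(t,z),\qquad t\in[0,1],$$
*have the following properties:*

(a) *$\gamma_1$ has finitely many zeros, and $\gamma_2(0)=\gamma_2(1)=0$;*

(b) *if $\Phi$ is true, then $\gamma_1=\gamma_2$;*

(c) *if $\Phi$ is false, then $\gamma_1(t_*)=0<\gamma_2(t_*)$ for some $t_*\in\,]0,1[$.*

*Proof.* The set $\Omega_0$ has an existential definition of polynomial length. Choose $\kappa$, with $n\varepsilon_\kappa<1/2$, admissible for this definition and for the formula
$$\exists x\in[0,1]^n\ \ \forall y\in[0,1]^n:\quad q(x,y)>n\tau.$$
Put $c=(\varepsilon_\kappa,\varepsilon_{2\kappa},\dots,\varepsilon_{n\kappa})$. By Lemma 2.2, $c\notin\Omega_0$, and
$$\Phi\text{ false}\quad\Longrightarrow\quad\max_{[0,1]^n}h>n\varepsilon_\kappa\ge\sum_ic_i.\tag{4.3}$$

Let $z$ consist of the unknowns of (4.1), variables standing for $\varepsilon_0,\dots,\varepsilon_{n\kappa}$, and one more block $y\in[0,1]^n$. Consider the equations (2.3), (4.1) and $t=u+\langle c,x\rangle$, with each $c_i$ replaced by the variable standing for $\varepsilon_{i\kappa}$. Let $W(t,z)$ be the sum of the squares of their residuals. Define
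$$G_1=t(1-t)W,\qquad G_2=t(1-t)\big(W+q(x,y)\big).$$

Assertion (a) follows from Lemma 4.1(b). If $\Phi$ is true, then for every $x$ in the cube we can choose $y$ with $q(x,y)=0$. Since $W$ does not involve the block $y$, (b) follows.

Let $\Phi$ be false, and let $x^*$ maximize $h+\langle c,\cdot\rangle$ on the cube. By (4.3), $h(x^*)>0$. Set $t_*=h(x^*)+\langle c,x^*\rangle\in\,]0,1[$. Lemma 4.1(a) gives $\gamma_1(t_*)=0$.

Since $c\notin\Omega_0$, the equation $W(t_*,z)=0$ forces $x=x^*$, and then $q(x,y)\ge h(x^*)>0$. Thus $G_2(t_*,\cdot)$ has no zero in the cube, and compactness gives (c). $\square$

In particular, it is $\forall\exists\mathbb R$-hard to decide whether two existentially defined finite subsets of the real line are equal.

**4.2. The main results.** We now turn a difference between $\gamma_1$ and $\gamma_2$ into a failure of convexity.

LEMMA 4.3. *From $\Phi$ one can compute, in polynomial time, a polynomial map $F=(F_1,F_2)$ of absolutely bounded degree on a unit cube $C_0$, such that $F\ge0$ and $F_1+F_2\ge1$ on $C_0$, and*
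$$U:=F(C_0)+\mathbb R^2_+\ \text{ is convex}\iff\Phi\text{ is true}.$$

*Proof.* Take $G_i$ and $\gamma_i$ from Theorem 4.2. Let $\Omega$ be the set of $\tau>0$ for which there exist $0\le t_*<t^*\le1$ with
$$\gamma_1(t_*)=0,\qquad\gamma_1(t^*)>\tau,\qquad\gamma_2>\tau\ \text{ on }[t_*,t^*].\tag{4.4}$$
It has an $\exists\forall$ definition of polynomial length; let $\kappa$ be admissible for it. If $\Phi$ is false, Theorem 4.2(a),(c) and continuity show that $\Omega$ contains all small $\tau>0$. In that case $]0,\varepsilon_\kappa]\subseteq\Omega$.

On $[0,1]^{\kappa+1}$ define
$$R(w)=(w_0-\tfrac12)^2+\sum_{j<\kappa}(w_{j+1}-w_j^2)^2+w_\kappa,\qquad\varepsilon:=\min R.$$
The terms cannot vanish simultaneously, and the choice $w_j=\varepsilon_j$ gives $R=\varepsilon_\kappa$. So $0<\varepsilon\le\varepsilon_\kappa\le1/4$.

Let $\varphi_i(t)=\gamma_i(t)+\varepsilon t^2$, and let $\check\varphi_i$ be its convex envelope on $[0,1]$. Recall that
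$$\check\varphi_i(t)=\min\{\mu\varphi_i(t_1)+(1-\mu)\varphi_i(t_2):\ \mu,t_1,t_2\in[0,1],\ \mu t_1+(1-\mu)t_2=t\},\tag{4.5}$$
and that $\check\varphi_i$ is affine on every interval where $\check\varphi_i<\varphi_i$. Since $\gamma_2(0)=\gamma_2(1)=0$,
$$\varepsilon t^2\le\check\varphi_1(t)\le\check\varphi_2(t)\le\varepsilon t.\tag{4.6}$$
By convexity and (4.6), all difference quotients of $\check\varphi_1$ are at most $2\varepsilon<1$. Hence
$$\chi(t):=1-t+\check\varphi_1(t)$$
is convex and strictly decreasing.

The coordinates of $C_0$ are $s,\mu,t_0,t_1,t_2$, three blocks $z^0,z^1,z^2$, and $w$. Put $\nu_0=s$, $\nu_1=(1-s)\mu$, $\nu_2=(1-s)(1-\mu)$, and define
$$\begin{aligned}
T&=\nu_0t_0+\nu_1t_1+\nu_2t_2,\\
G&=\nu_0G_1(t_0,z^0)+\nu_1G_2(t_1,z^1)+\nu_2G_2(t_2,z^2)+R(w)\sum_{i=0}^2\nu_it_i^2+s(1-s),\\
F&=(T,\ 1-T+G).
\end{aligned}$$
Clearly $F\ge0$ and $F_1+F_2\ge1$. Moreover,
$$G\ge\nu_0\varphi_1(t_0)+\nu_1\varphi_2(t_1)+\nu_2\varphi_2(t_2)+s(1-s)\ge\check\varphi_1(T)+s(1-s).\tag{4.7}$$
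The first inequality becomes an equality for suitable $z^0,z^1,z^2,w$.

*Suppose that $\Phi$ is true.* Then $\varphi_1=\varphi_2$. Taking $s=0$ and using (4.5), we see that $F(C_0)$ contains the graph of $\chi$. By (4.7), it is contained in the epigraph of $\chi$. So $U=\operatorname{epi}\chi+\mathbb R^2_+$ is convex.

*Suppose that $\Phi$ is false,* and assume that $U$ is convex. Taking $s=1$ shows that $U$ contains the graph of $t\mapsto1-t+\varphi_1(t)$. By (4.5), it then contains the graph of $\chi$.

Thus, for every $t\in[0,1]$, some point of $C_0$ satisfies $T\le t$ and $F_2\le\chi(t)$. By (4.7), $F_2\ge\chi(T)+s(1-s)$. As $\chi$ is strictly decreasing, this forces $T=t$, $s\in\{0,1\}$ and $G=\check\varphi_1(t)$. The first inequality in (4.7) now shows that
$$\check\varphi_1(t)=\varphi_1(t)\quad\text{or}\quad\check\varphi_1(t)=\check\varphi_2(t),\qquad\text{for each }t\in[0,1].\tag{4.8}$$

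Choose $t_*,t^*$ satisfying (4.4) with $\tau=\varepsilon$. On $[t_*,t^*]$ we have $\varphi_2>\varepsilon\ge\check\varphi_2$, so $\check\varphi_2$ is affine there. Near $t^*$ we have $\varphi_1>\varepsilon\ge\check\varphi_1$. By (4.8), the convex function $\check\varphi_1$ coincides with $\check\varphi_2$ on a nondegenerate subinterval of $[t_*,t^*]$. It therefore majorizes $\check\varphi_2$ on all of $[t_*,t^*]$. In particular,
$$\check\varphi_2(t_*)\le\check\varphi_1(t_*)\le\varphi_1(t_*)=\varepsilon t_*^2.$$
By (4.5) and the strict convexity of $\varepsilon t^2$, this is possible only if $\gamma_2(t_*)=0$. This contradicts (4.4). $\square$

THEOREM 4.4. *Deciding whether a bicriteria instance is convexlike is $\forall\exists\mathbb R$-complete, already for instances of either type (I) or type (II). Deciding whether the joint range of two polynomials of degree at most four on $\mathbb R^n$ is convex is also $\forall\exists\mathbb R$-complete.*

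*Proof.* Membership follows from Proposition 3.1. For hardness, apply Lemma 2.3 to $(C_0,F-F(0),0)$, whose extended image is $U-F(0)$, and use Lemma 4.3 and Theorem 2.1(b). If $f'$ is the resulting map of type (I), then $(x,r_1,r_2)\mapsto f'(x)+(r_1^2,r_2^2)$ has range $U-F(0)$. This proves the last assertion. $\square$

By contrast, the joint range of two quadratic forms is always convex [6]. For two arbitrary quadratic functions, convexity of the joint range is characterized in [12].

THEOREM 4.5. *Fix $m\ge3$ and one of the types (I), (II). From $\Phi$ one can compute, in polynomial time, an instance of that type with $m$ criteria such that:*

(a) *$\bar x$ minimizes $f_1+\dots+f_m$ on $C$, so it is properly and weakly efficient;*

(b) *if $\Phi$ is true, then $\mathcal E$ is convex;*

(c) *if $\Phi$ is false, then $\overline{\operatorname{cone}}\,\mathcal E$ is not convex.*

*Consequently, deciding $(H_w)$, $(H_p)$, or the convexity of $\overline{\operatorname{cone}}\,\mathcal E$ is $\forall\exists\mathbb R$-complete. Hardness persists on instances of either type satisfying (a).*

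*Proof.* Properties (a)–(c) depend only on $\mathcal E$. By Lemma 2.3, it suffices to construct an instance of bounded degree on a cube. Appending zero criteria replaces $\mathcal E$ by $\mathcal E\times\mathbb R_+^{m-3}$, so we may take $m=3$.

With $F$, $C_0$ and $U$ from Lemma 4.3, set
$$C=[0,1]\times C_0,\qquad\bar x=0,\qquad f(\sigma,\zeta)=\sigma\,\big(F_1(\zeta),F_2(\zeta),-1\big).$$
Then $f_1+f_2+f_3=\sigma(F_1+F_2-1)\ge0$. Hence $\overline{\operatorname{cone}}\,\mathcal E$ lies in the half-space $\langle\mathbf 1,\cdot\rangle\ge0$, which proves (a).

If $U$ is convex, then
$$\mathcal E=\bigcup_{0\le\sigma\le1}\sigma\,(U\times\{-1\})+\mathbb R^3_+$$
is convex. This proves (b).

For (c), we claim that
$$\{v\in\mathbb R^2:(v,-1)\in\overline{\operatorname{cone}}\,\mathcal E\}=U.\tag{4.9}$$
The inclusion $\supseteq$ follows by taking $\sigma=1$. Conversely, let $(v,-\rho)\in\operatorname{cone}\mathcal E$ with $\rho>0$. Then $(v,-\rho)\ge\tau(F(\zeta),-1)$ for some $\tau\ge0$ and $\zeta\in C_0$. Thus $\tau\ge\rho$, and $F\ge0$ gives $v/\rho\in U$. Since $U$ is closed, (4.9) follows by passing to limits. If $\Phi$ is false, the section (4.9) is not convex, which proves (c).

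The final assertions follow from Theorem 2.1(b) and Proposition 3.1. $\square$

**5. Applications to level set criteria and to constrained problems.** The bicriteria description in [11, Section 5.2] uses the emptiness of certain intersections of level sets, together with conditions on two extremal trade-off ratios $\alpha$ and $\beta$. The condition $\alpha\ge\beta$ is a universal statement about two feasible points. The conditions $\beta<0$ and $\alpha>-\infty$ become universal by Lemma 2.2(a). For polynomial data, that description is therefore a Boolean combination of existential sentences of polynomial length. By Proposition 3.1, saddle point conditions have the same form.

COROLLARY 5.1. *Unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, no polynomial-time algorithm converts every instance with three criteria into a Boolean combination of existential sentences that is true exactly when $\overline{\operatorname{cone}}\,\mathcal E$ is convex. This remains so for instances of either type (I) or type (II) in which $\bar x$ minimizes the sum of the criteria.*

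*Proof.* Move the negations inward and give the sentences disjoint variables. The combination can then be written as one $\exists\forall$ sentence. Theorem 4.5 would give $\forall\exists\mathbb R\subseteq\exists\forall\mathbb R$, and equality follows by taking complements. $\square$

Consider now $m$ criteria and $k$ explicit polynomial constraints $g(x)\le0$. The generalized convexity assumptions of [11, Section 4] are imposed on $G_{\bar x}=(f-f(\bar x),g)$, with respect to $\mathbb R_+^{m+k}$.

COROLLARY 5.2. *Fix $m\ge1$ and $k\ge0$ with $m+k\ge3$. Deciding any one of the four properties in (2.1) for $G_{\bar x}$ is $\forall\exists\mathbb R$-complete. Hardness persists when the Lagrangian is known to have a saddle point at $\bar x$ with all multipliers equal to one.*

*Proof.* Membership is proved as in Proposition 3.1(b). For hardness, take the instance of Theorem 4.5 with $m+k$ components, and regard the last $k$ as constraints. They vanish at $\bar x$, so feasibility and complementarity hold. Theorem 4.5(a) then gives the saddle point. By (2.1), all four properties hold if $\Phi$ is true, and none holds if $\Phi$ is false. $\square$

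In particular, adding one inequality constraint to a bicriteria problem has the same effect as adding a third criterion.

Finally, quadratic criteria cannot replace the quartic ones of type (I) in Theorem 4.5 when $m=3$. This follows directly from Polyak's theorem [16]: three quadratic forms on $\mathbb R^N$, $N\ge3$, with a positive definite linear combination have a convex joint range. See [13] for recent related results on three forms.

PROPOSITION 5.3. *If $m=3$, $C=\mathbb R^n$ and $\deg f\le2$, then $(S_w)$ implies that $\overline{\operatorname{cone}}\,\mathcal E$ is convex.*

*Proof.* Translate so that $\bar x=0$, and write $f(x)=Lx+B(x)$ with $L$ linear and $B$ homogeneous quadratic. For $\delta\ge0$, define on $\mathbb R^{n+2}$
$$Q_\delta(x,t,r)=tLx+B(x)+\delta(|x|^2+t^2+r^2)\mathbf 1.$$
Since $Q_0(x,t,r)=t^2f(x/t)$ for $t\ne0$, the closure of $Q_0(\mathbb R^{n+2})+\mathbb R^3_+$ is $\overline{\operatorname{cone}}\,\mathcal E$.

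If $\theta$ satisfies $(S_w)$, then $\langle\theta,Q_\delta\rangle$ is positive definite for every $\delta>0$. By Polyak's theorem, the sets $Q_\delta(\mathbb R^{n+2})+\mathbb R^3_+$, $\delta>0$, are convex. They increase as $\delta\downarrow0$, and their union is dense in $\overline{\operatorname{cone}}\,\mathcal E$. $\square$

We have not determined the complexity for three cubic criteria on $\mathbb R^n$.
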